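# A short proof of almost sure convergence for recursive local polynomial regression under strong mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Vilar-Fernández and Vilar-Fernández (2000) established pointwise strong consistency, with rates, for a recursive local polynomial estimator of a regression function and its derivatives. A short proof of both results is given. As in the original proof, the data are stationary and strongly mixing, the response has a moment of order $\delta>2$, the covariate has a bounded conditional density, the regression function is smooth, and the design is nondegenerate at the point of interest. The bandwidths and mixing coefficients satisfy regularity and summability conditions. The only fact about mixing that is quoted is the covariance inequality for two random variables. The logarithmic factors in the original mixing conditions are not needed.

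**Key Words:** Local polynomial fitting, recursive estimation, strong consistency, strong mixing.

**AMS subject classification:** 62G08, 62G20, 60F15.

## 1 Introduction

Local polynomial fitting, which goes back to Stone (1977) and Cleveland (1979), estimates a regression function and its derivatives from a single weighted least squares problem; see Fan and Gijbels (1996). Its behaviour for mixing data was described by Masry (1996) and Masry and Fan (1997).

When observations arrive one at a time, it is convenient to let each keep the bandwidth it received on arrival, since the fit can then be updated cheaply. Kernel estimators of this type were studied by Devroye and Wagner (1980) and, under dependence, by Roussas and Tran (1992). Local polynomial versions appear in Vilar and Vilar (1998) and Gu and Lafferty (2012). For a recursive local constant fit with mixing functional data, Amiri and Thiam (2013) obtain almost sure rates by truncation, blocking and coupling, under an exponential moment condition.

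This note concerns Theorems 4.1 and 4.2 of Vilar-Fernández and Vilar-Fernández (2000), cited below as VV. These are the two theorems proved in that paper, and they give strong consistency and its rate for a family of recursive local polynomial estimators. (The conditional bias and variance expansions that VV state without proof are not considered here.) Their proof, the only one we know, splits the error into noise, a leading bias term and an integral remainder. It then makes four applications of a series theorem of Masry (1987), each followed by Kronecker's lemma. Masry's theorem rests in turn on the mixingale theory of McLeish (1975).

Two changes shorten the argument. First, the Taylor polynomial is subtracted from the response and the residual is kept in one piece, so that one variance bound covers every sum that occurs. Second, the mixingale theory is replaced by an elementary observation: the usual second moment calculation for a partial sum applies equally to the partial sum minus its running maximum. This yields the required strong law in a few lines. Consistency and the rate then correspond to two choices of its norming sequence.

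These devices have known sources. Subtracting the Taylor polynomial is standard in local fitting. Applying a covariance inequality to the increments of a running maximum is the method of Rio (1995; 2000, Chapter 3) and Dedecker and Rio (2000), which builds on Garsia (1965). We arrange it by squaring the recursion of Lindley (1952), as Kingman (1962) did for queues. That a maximal moment bound implies a strong law is a theorem of Fazekas and Klesov (2001), and the case needed here is proved directly. Our contribution is the short, self-contained proof obtained by combining these ideas.

Section 2 defines the estimator. Section 3 states the results and compares their assumptions with those of VV. The proofs are in Sections A.1 and A.2 of the appendix. Section A.3, which they do not use, settles a discrepancy between the bandwidth condition printed in VV and the one used in their proof.

## 2 The recursive local polynomial estimator

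Let $\{(X_t,Y_t)\}$ be a strictly stationary process in $\mathbb R^2$ such that $(X_t,Y_t)$ has a density. Write $f_X$ for the density of $X_t$ and $m(u)=E(Y_t\mid X_t=u)$. Fix a point $x$, a degree $p\ge0$ and a number $\eta\in[0,1]$. The target is
$$\vec\beta=(\beta_0,\dots,\beta_p)^\top,\qquad \beta_j=m^{(j)}(x)/j!.$$

Given a kernel $K$ and bandwidths $h_t>0$, put
$$k_{t,j}=h_t^{\eta-1}(X_t-x)^jK\!\left(\frac{X_t-x}{h_t}\right).$$
VV fit a polynomial of degree $p$ by least squares with weights proportional to $k_{t,0}$. Their estimator $\widehat{\vec\beta}_{(n)}=(\widehat\beta_{n,0},\dots,\widehat\beta_{n,p})^\top$ is thus the solution of the normal equations
$$\sum_{t=1}^n k_{t,i}\Big(Y_t-\sum_{j=0}^p\widehat\beta_{n,j}(X_t-x)^j\Big)=0,\qquad i=0,\dots,p. \tag{2.1}$$
It can be computed recursively because $k_{t,j}$ does not depend on $n$. The estimator of $m^{(j)}(x)$ is $\widehat m_n^{(j)}(x)=j!\,\widehat\beta_{n,j}$. We also write
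$$H_{(n)}=\operatorname{diag}(1,h_n,\dots,h_n^p),\qquad \mu_j=\int u^jK(u)\,du,\qquad \theta_{n,\gamma}=\frac1n\sum_{t=1}^n\Big(\frac{h_t}{h_n}\Big)^\gamma .$$

## 3 Almost sure convergence

The strong mixing coefficient $\alpha(k)$ is the supremum of $|P(F\cap G)-P(F)P(G)|$ over all $s$, all events $F$ determined by the observations up to time $s$, and all events $G$ determined by those from time $s+k$ on. Fix $\delta>2$ and put
$$\kappa=1-\frac1\delta,\qquad q=\eta+2p+1,$$
$$a_0=1,\qquad a_k=\alpha(k)^{1-2/\delta}\quad(k\ge1),\qquad A_n=\sum_{k=0}^{n-1}a_k .$$
The sequence $a_k$ is nonincreasing. Monotonicity is always meant in the weak sense. The assumptions are as follows.

**(B1)** $K$ is bounded and vanishes outside an interval $[-R,R]$.

**(B2)** i) $h_n\downarrow0$ and $nh_n^q\uparrow\infty$.

ii) $\theta_{n,\eta+j}$ has a finite limit $\theta_{\eta+j}$ for $j=0,\dots,2p+1$.

**(B3)** $f_X$ is continuous and positive at $x$, and $S=(\theta_{\eta+i+j}\,\mu_{i+j})_{0\le i,j\le p}$ is nonsingular.

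**(B4)** The conditional density of $X_t$ given $Y_t$ is bounded, and $E|Y_t|^\delta<\infty$.

**(B5)** $m$ has a bounded derivative of order $p+1$.

**(B6)** $\sum_{t\ge1}A_t\,(th_t^\kappa)^{-2}<\infty$.

**Theorem 3.1.** *Under* (B1)–(B6), *with probability one the system* (2.1) *has a unique solution for all large $n$, and*
$$H_{(n)}\big(\widehat{\vec\beta}_{(n)}-\vec\beta\big)\longrightarrow0 .$$

For the rate, fix any $\varepsilon>0$. Put $L_n=(\log n)(\log\log n)^{1+\varepsilon}$ for $n\ge3$, $L_1=L_2=L_3$, and
$$r_n=\left(\frac{L_n}{nh_n^{2(1-1/\delta)}}\right)^{1/2}.$$
The rate of VV is obtained under one more condition.

**(B7)** $\sum_{k\ge1}\alpha(k)^{1-2/\delta}<\infty$.

**Theorem 3.2.** *Under* (B1)–(B7),
$$H_{(n)}\big(\widehat{\vec\beta}_{(n)}-\vec\beta\big)=o(r_n)+O(h_n^{p+1})\quad a.s. \tag{3.1}$$
*If moreover, for some $c>0$ and all large $n$,*
$$h_n=c\left(\frac{(\log n)(\log\log n)}{n}\right)^{\frac1{4+2(p-1/\delta)}}, \tag{3.2}$$
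*then*
$$\left(\frac n{(\log n)(\log\log n)}\right)^{\frac{p+1}{4+2(p-1/\delta)}}\frac{H_{(n)}\big(\widehat{\vec\beta}_{(n)}-\vec\beta\big)}{(\log\log n)^{\varepsilon/2}}\longrightarrow0\quad a.s. \tag{3.3}$$

Reading off the coordinates gives the rates for the derivatives.

**Corollary 3.1.** *Under* (B1)–(B7), *for $j=0,\dots,p$,*
$$\widehat m_n^{(j)}(x)-m^{(j)}(x)=o(r_nh_n^{-j})+O(h_n^{p+1-j})\quad a.s.$$
*With the bandwidth* (3.2), *this error is $o\big(h_n^{p+1-j}(\log\log n)^{\varepsilon/2}\big)$ a.s.*

These are the conclusions of Theorems 4.1 and 4.2 and Corollary 4.1 of VV. The hypotheses compare with theirs as follows, with one value of $\delta$ used throughout, as in their proof.

- Conditions (B1), (B2.i), (B4) and (B5) are contained in their (A1), (A2), (A4.ii) and (A5)–(A7). Uniform continuity of $m^{(p+1)}$ is not needed.

- The series in (B6) equals $\sum_{k\ge0}a_k\sum_{t>k}(th_t^\kappa)^{-2}$. Their (A7) makes each term finite, and their (A8) requires $\sum_kL_ka_k\sum_{t\ge k}(th_t^\kappa)^{-2}<\infty$. Their (A9) requires $\sum_kL_ka_k<\infty$. So (B6) and (B7) are their conditions with the factor $L_k$ removed.

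- Condition (B3) is implicit in their statements. Steps 3 and 5 of their proof identify the limit of the design matrix, $f_X(x)S/\theta_\eta$ in our notation, and invert it.

- The limits in (B2.ii) are exactly those appearing in their Step 3, although their (A2) lists $\theta_\gamma$ only for $0\le\gamma\le2\eta+2p-1$. Section A.3 shows that this shorter range also suffices, with one exception: for $p=0$ and $\eta\le1/2$ it imposes nothing, and (3.1) can then be false.

## Appendix: proofs

The letter $C$ denotes constants that do not depend on $t$ or $n$, and $\|\cdot\|_\delta$ is the $L^\delta$ norm. We use the covariance inequality of Davydov (1968), in the form given by Hall and Heyde (1980, Corollary A.2). If $U,U'\in L^\delta$, where $U$ is a function of the observations up to time $s$ and $U'$ is a function of the observation at time $t>s$, then
$$|\operatorname{Cov}(U,U')|\le8\,a_{t-s}\|U\|_\delta\|U'\|_\delta . \tag{A.1}$$
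Note also that, by (B2.i),
$$nh_n^\gamma=nh_n^q\cdot h_n^{\gamma-q}\uparrow\infty\qquad\text{for every real }\gamma\le q. \tag{A.2}$$

### A.1 Proof of Theorem 3.1

STEP 1: *The error equation.* Let $e_t=Y_t-\sum_{j=0}^p\beta_j(X_t-x)^j$ and
$$s_{n,j}=\frac1{nh_n^{\eta+j}}\sum_{t=1}^nk_{t,j}\quad(0\le j\le2p),\qquad \tau_{n,j}=\frac1{nh_n^{\eta+j}}\sum_{t=1}^nk_{t,j}e_t\quad(0\le j\le p).$$
After division by $nh_n^{\eta+i}$, the equations (2.1) become
$$\sum_{j=0}^ps_{n,i+j}\;h_n^j(\widehat\beta_{n,j}-\beta_j)=\tau_{n,i},\qquad i=0,\dots,p. \tag{A.3}$$
Both kinds of sum will be handled by the following strong law.

**Lemma A.1.** *Let $Z_t=g_t(X_t,Y_t)$, with $g_t$ measurable, $EZ_t=0$ and $\|Z_t\|_\delta\le z_t<\infty$. Put $v_t=z_t\sum_{s=1}^ta_{t-s}z_s$. If $0<c_n\uparrow\infty$ and $\sum_tv_t/c_t^2<\infty$, then $c_n^{-1}\sum_{t=1}^nZ_t\to0$ a.s.*

*Proof.* Let $T_n=Z_1+\dots+Z_n$, $M_n=\max(0,T_1,\dots,T_n)$ and $D_n=T_n-M_n$, all equal to $0$ for $n=0$. Then $D_{t-1}\le0$ and $D_t=\min(D_{t-1}+Z_t,0)$. Hence both $V=T$ and $V=D$ satisfy
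$$|V_t|\le|V_{t-1}+Z_t|,\qquad |V_t-V_{t-1}|\le|Z_t| .$$
Square the first inequality and write $V_{t-1}$ in the cross term as the sum of its increments. The increment $V_s-V_{s-1}$ depends only on the observations up to time $s$, and its norm is at most $z_s$. So (A.1) gives
$$EV_t^2-EV_{t-1}^2\le EZ_t^2+2\sum_{s=1}^{t-1}\operatorname{Cov}(V_s-V_{s-1},Z_t)\le16\,v_t .$$
Summing over $t$, we get $EM_n^2\le2ET_n^2+2ED_n^2\le64\sum_{t\le n}v_t$.

Now let $d_n=c_n^{-2}-c_{n+1}^{-2}\ge0$, so that $\sum_{k\ge n}d_k=c_n^{-2}$. Then
$$E\sum_nd_nM_n^2\le64\sum_tv_t/c_t^2<\infty ,$$
so $\sum_nd_nM_n^2$ converges a.s. As $M_n$ is nonnegative and nondecreasing,
$$M_n^2/c_n^2\le\sum_{k\ge n}d_kM_k^2\longrightarrow0\quad\text{a.s.}$$
Thus $\limsup T_n/c_n\le0$ a.s. The same argument applied to $-Z_t$ gives $\liminf T_n/c_n\ge0$ a.s. $\square$

STEP 2: *Moments.* By (B1), $|k_{t,j}|\le Ch_t^{\eta+j-1}$, and $k_{t,j}$ vanishes outside the event $\{|X_t-x|\le Rh_t\}$. By (B4), this event has conditional probability at most $Ch_t$ given $Y_t$. On it we have $|e_t|\le|Y_t|+C$ and, by Taylor's formula and (B5), $|E(e_t\mid X_t)|\le Ch_t^{p+1}$. Therefore
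$$\|k_{t,j}\|_\delta+\|k_{t,j}e_t\|_\delta\le Ch_t^{\eta+j-\kappa},\qquad |E(k_{t,j}e_t)|\le Ch_t^{\eta+j+p+1}. \tag{A.4}$$
Since $\theta_{n,\gamma}$ is nondecreasing in $\gamma$, the second bound gives, for $j\le p$,
$$|E\tau_{n,j}|\le C\theta_{n,q}\,h_n^{p+1}=O(h_n^{p+1}). \tag{A.5}$$
Also,
$$Ek_{t,j}=h_t^{\eta+j}\int u^jK(u)f_X(x+h_tu)\,du=h_t^{\eta+j}\big(f_X(x)\mu_j+o(1)\big).$$
Since $\theta_{n,\eta+j}$ is bounded and $nh_n^{\eta+j}\to\infty$, Toeplitz's lemma yields, for $j\le2p$,
$$Es_{n,j}=f_X(x)\,\mu_j\,\theta_{n,\eta+j}+o(1). \tag{A.6}$$

STEP 3: *Fluctuations.* Fix $j\le2p$ and put $\gamma=\eta+j$. Let $Z_t$ be either $k_{t,j}$ or $k_{t,j}e_t$, minus its mean. By (A.4) we may take $z_t=Ch_t^{\gamma-\kappa}$.

For $1\le s\le t$ we have $h_s^{-\kappa}\le h_t^{-\kappa}$. Moreover, $a_{t-s}$ is nondecreasing in $s$, while $h_s^\gamma$ is nonincreasing. Chebyshev's sum inequality for oppositely ordered sequences therefore gives
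$$v_t\le Ch_t^{\gamma-2\kappa}\sum_{s=1}^ta_{t-s}h_s^\gamma\le Ch_t^{\gamma-2\kappa}\,\frac{A_t}t\sum_{s=1}^th_s^\gamma\le CA_t\,h_t^{2\gamma-2\kappa}, \tag{A.7}$$
where the last step uses the boundedness of $\theta_{t,\gamma}$. By (A.2), (A.7) and (B6), Lemma A.1 applies with $c_n=nh_n^\gamma$. Hence
$$s_{n,j}-Es_{n,j}\to0\quad(j\le2p),\qquad \tau_{n,j}-E\tau_{n,j}\to0\quad(j\le p)\qquad\text{a.s.}$$

By (A.6) and (B3), the matrix of the system (A.3) now converges a.s. to the nonsingular matrix $f_X(x)S$. By (A.5), its right-hand side tends to zero a.s. This proves the theorem. $\square$

### A.2 Proof of Theorem 3.2

For $j\le p$, let $\gamma=\eta+j$ and $Z_t=k_{t,j}e_t-E(k_{t,j}e_t)$ as before, but take $c_n=nh_n^\gamma r_n$. Since $2\gamma-2\kappa\le2\eta+2p-1\le q$, (A.2) shows that
$$c_n^2=L_n\,nh_n^{2\gamma-2\kappa}\uparrow\infty .$$
Under (B7) the sequence $A_t$ is bounded, so (A.7) gives $v_t/c_t^2\le C/(tL_t)$, which is summable. Lemma A.1 yields
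$$\tau_{n,j}-E\tau_{n,j}=o(r_n)\quad\text{a.s.} \tag{A.8}$$
The matrix in (A.3) has a nonsingular limit, so (A.5) and (A.8) give (3.1).

For the bandwidth (3.2) and large $n$, $r_n$ is a constant multiple of $h_n^{p+1}(\log\log n)^{\varepsilon/2}$. The right-hand side of (3.1) is then $o(r_n)$, which is (3.3). $\square$

### A.3 The bandwidth condition as printed in VV

**Proposition A.1.** *Replace* (B2.ii) *by the requirement that $\theta_{n,\gamma}$ have a finite limit for $0\le\gamma\le2\eta+2p-1$, and keep the other assumptions.*

(i) *If $2\eta+2p-1>0$, the limits defining $S$ exist, and Theorems 3.1 and 3.2 remain true.*

(ii) *In the remaining case, $p=0$ and $\eta\le1/2$, read the nonsingularity of $S$ as $\mu_0\ne0$. Then Theorem 3.1 remains true, but* (3.1) *can fail.*

*Proof.* By (B2.i), $h_t/h_n\le(n/t)^{1/q}$ for $t\le n$. Hence
$$1\le\theta_{n,\gamma}\le(1-\gamma/q)^{-1}\quad(0\le\gamma<q),\qquad \theta_{n,q}\le1+\log n. \tag{A.9}$$
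So (A.6), (A.7) and the applications of Lemma A.1 remain valid. Only the matrix in (A.3) and the bias bound $b_n=\theta_{n,q}h_n^{p+1}$ in (A.5) need attention.

(i) We use Karamata's theorem (Bingham, Goldie and Teugels, 1987, Theorems 1.5.11 and 1.6.1). For $\sigma>-1$, a positive sequence $g_n$ is regularly varying with index $\sigma$ if and only if $(ng_n)^{-1}\sum_{t\le n}g_t\to1/(1+\sigma)$.

Applied to $h_n^\gamma$ for one $\gamma>0$ in the given range, it shows that $h_n$ is regularly varying with some index $-\rho$. By (B2.i), $0\le\rho\le1/q$. The same theorem then shows that $\theta_\gamma$ exists whenever $\rho\gamma<1$. This covers every limit in (B2.ii), except $\theta_q$ when $\rho=1/q$.

In that case $h_n=n^{-1/q+o(1)}$. By (A.9), $b_n\to0$ and
$$b_n^2/r_n^2\le C(1+\log n)^2\,nh_n^{2p+2+2\kappa}\longrightarrow0,$$
because $2p+2+2\kappa>q$. The bias is thus absorbed in the term $o(r_n)$.

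(ii) By (A.6) and (A.9), the scalar $s_{n,0}$ is a.s. bounded, and bounded away from zero, for large $n$. Also $b_n=(nh_n^\eta)^{-1}\sum_{t\le n}h_t^\eta h_t\to0$ by Toeplitz's lemma. This gives consistency.

For a counterexample to (3.1), take independent observations with density $(1+uy)/4$ on $[-1,1]^2$, so that $m(u)=u/3$. Let $x=0$, $K=\mathbf 1_{[0,1]}$ and $N_l=(l!)^8$. Starting from $h_1=1$, put
$$h_t=h_{N_l}(N_l/t)^{1/q}\quad\text{for }N_l\le t\le lN_l,$$
and keep $h_t$ constant for $lN_l\le t\le N_{l+1}$.

Then $nh_n^q$ is nondecreasing, and $h_n\ge1/l!\ge n^{-1/8}$ for $N_l\le n\le N_{l+1}$. Hence the assumptions hold, including those printed in VV, and $r_n=o(h_n)$. Direct integration gives $E\tau_{n,0}=\theta_{n,q}h_n/12$, and $\theta_{n,q}\ge\log l$ at $n=lN_l$. By (A.3) and (A.8), the ratio $(\widehat\beta_{n,0}-\beta_0)/h_n$ is a.s. unbounded, contrary to (3.1). $\square$
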